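# A polynomial lower bound with an asymptotically sharp exponent for a hybrid projection method with random selections in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid method of Onjai-uea and Phuengrattana converges strongly whichever points are selected from the values of its multi-valued mappings. We show that arbitrarily little randomness in the selection can destroy dimension-free linear convergence. We work in $\mathbb R^d$ and assume that the solution is interior to the domain, that the multi-valued step is strictly contractive, and that the half-space from the single-valued step is absent or locally redundant. The outcome of the multi-valued step is drawn uniformly from a convex set containing a ball whose radius is $\delta$ times the current error. For every such problem and every starting point other than the solution, accuracy $\varepsilon$ requires at least $\min\{d/4,c\varepsilon^{-\kappa}\}$ iterations with probability at least $1-2^{-d/2}$, where $\kappa>0$ is explicit. For one fixed multi-valued contraction in sufficiently high dimension, we prove that the best exponent over all such selection rules is $(1+o(1))\log\log(1/\delta)/\log(1/\delta)$ as $\delta\to0$.

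**MSC:** 47H09; 47H10; 47J25; 65Y20

**Keywords:** shrinking projection method; multi-valued mappings; random selections; rate of convergence; lower bounds

## 1 Introduction

Let $D$ be a nonempty closed convex set in a real Hilbert space $X$, and write $\mathbb B(x,r)$ for a closed ball. A multi-valued mapping $T$ with nonempty closed bounded values is *$L$-Lipschitzian* if the Hausdorff distance between $Tx$ and $Ty$ never exceeds $L\|x-y\|$. It is a *contraction* if $L<1$.

Projection onto outer approximations of a solution set goes back to Haugazeau [1]; see also Nakajo and Takahashi [2]. In 2008, Takahashi, Takeuchi and Kubota [3] introduced the *shrinking projection method*, which retains every half-space that it generates. In 2015, Onjai-uea and Phuengrattana [4] extended it to three families: $k$-strictly pseudononspreading mappings $t_i$, quasi-nonexpansive Lipschitzian multi-valued mappings $T_i$, and inverse strongly monotone mappings $B_i$. Starting from $x_1\in C_1=D$, their iteration is

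$$
\begin{aligned}
y_n&=\alpha_n^{(1)}x_n+\alpha_n^{(2)}Wx_n+\alpha_n^{(3)}Sx_n,\\
z_n&=\gamma_n^{(0)}y_n+\sum_{i=1}^N\gamma_n^{(i)}q_n^{(i)},\qquad q_n^{(i)}\in T_iy_n,\\
C_{n+1}&=\{v\in C_n:\|z_n-v\|\le\|y_n-v\|\le\|x_n-v\|\},\\
x_{n+1}&=P_{C_{n+1}}x_1 .
\end{aligned}\tag{1.1}
$$

The first two lines are convex combinations, and $W$ and $S$ are built from the $t_i$ and the $B_i$, respectively. If $t_i=I$ and $B_i=0$ for all $i$, then $y_n=x_n$, and (1.1) is the ordinary shrinking projection method for the $T_i$.

The strong convergence theorem [4, Theorem 3.2] permits arbitrary selections $q_n^{(i)}$ and gives no rate. The experiments in [4] use nearly scalar linear data and always select a multiple of $y_n$. They converge linearly, but the speed is fragile. The mean error ratio per step is about $0.59$ in Table 3, where the iterates stay on a line. For the same mappings it is about $0.77$ in Table 2, where the iterates move in a plane.

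**Question A** For contractive data, does (1.1) keep a dimension-free linear rate under typical selections? If not, what is the best possible rate when selections can only be made to relative precision $\delta$?

The closest rate results known to us are due to Pang [5]. Under a linear metric inequality, he proved an $O(1/n)$ rate in objective value for Haugazeau-type methods, and he constructed particular problems with matching lower bounds. He also studied a projection method that keeps all half-spaces, and obtained finite convergence for certain conical problems [6]. For Kelley's cutting-plane method, a specially built instance is exponentially slow in the dimension [7, Section 3.3.2]. Kimura [8] analyzed the shrinking projection method with nonsummable errors in the projections. His result concerns limiting behavior rather than iteration counts.

In this article, we answer Question A under conditions (A1)–(A3) of Section 2. The lower bound (Theorem 3.2) holds for every problem satisfying these conditions, with all half-spaces kept. It is therefore not a statement about a worst-case instance. The point of view resembles smoothed analysis [9], except that here randomness makes the method slower. Theorem 3.5 shows that the exponent is asymptotically optimal as $\delta\to0$. Theorem 3.4 adds an almost sure bound in fixed dimension. Sections 4 and 5 apply the results to nearly scalar data of the kind used in [4].

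## 2 Preliminaries

From now on $X=\mathbb R^d$, and logarithms are natural. Translate the problem so that the solution is $0$, and put

$$u=x_1\ne0,\qquad r_n=\|x_n\|,\qquad \tau(s)=\inf\{n:r_n\le s\}.$$

We assume that $0$ is interior to $D$, and we fix $R\in(0,\|u\|]$ with $\mathbb B(0,R)\subset D$.

Step $n$ creates two *cuts of index $n$*:

$$
\begin{aligned}
E_n'&=\{v:\|y_n-v\|\le\|x_n-v\|\}=\{v:\langle\nu_n',v\rangle\le b_n'\},\\
E_n&=\{v:\|z_n-v\|\le\|y_n-v\|\}=\{v:\langle\nu_n,v\rangle\le b_n\},
\end{aligned}
$$

where $\nu_n'$ and $\nu_n$ are unit vectors. If $y_n=x_n$, the cut $E_n'$ is omitted. For a general cut $E$ we write $\nu_E$ and $b_E$. It is *tight* at $v$ if $\langle\nu_E,v\rangle=b_E$.

Fix $\rho\in(0,\frac12]$, $\delta\in(0,1]$ and $m\in\{2,3,\dots,\infty\}$, and let $K=2/\rho$. We consider the following conditions, each required for all $n$.

**(A1)** $\|z_n\|\le\|y_n\|-2\rho r_n$.

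**(A2)** Either $y_n=x_n$, or every $v\in E_n$ with $\|v\|\le K^mr_n$ satisfies $\langle\nu_n',v\rangle\le b_n'-\rho r_n$.

**(A3)** Given the history up to and including $y_n$, the point $z_n$ is uniformly distributed on a compact convex set that contains a ball of radius $\delta r_n$.

The set in (A3) may depend on the history in any measurable way. Thus (A3) covers a uniform choice from a convex value $T_1y_n$ of sufficient inradius. It also covers an adaptive choice followed by a small random error.

If $y_n=x_n$ for all $n$, then (A2) holds with $m=\infty$. In that case (A1) holds for some $\rho$ whenever the $T_i$ are contractions with $T_i0=\{0\}$ and $\sup_n\gamma_n^{(0)}<1$.

We use the constants

$$\theta=\frac{\rho\delta}{256},\qquad C=\frac{K^4}{\theta},\qquad h=\lfloor d/4\rfloor,$$

and define $\kappa$ by

$$\theta^\kappa\sum_{l=1}^m(2K^2)^{-l\kappa}=1.\tag{2.1}$$

The left side is decreasing in $\kappa$, tends to $m$ as $\kappa\downarrow0$, and is less than $1$ at $\kappa=1$. Hence $0<\kappa<1$.

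**Lemma 2.1** *Fix $\rho$, let $\delta\to0$, and suppose that $m\ge\log(1/\delta)/\log\log(1/\delta)$. Then*

$$\kappa\ge(1-o(1))\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

*Proof* Let $p=\lfloor\log(1/\delta)/\log\log(1/\delta)\rfloor$. By (2.1), $p\,\theta^\kappa(2K^2)^{-p\kappa}\le1$. Therefore $\kappa\ge\log p/\big(\log(1/\theta)+p\log(2K^2)\big)$. □

The next lemma is a weak form of the section-projection inequality of Rogers and Shephard [10].

**Lemma 2.2** *Let $z$ be uniform on a compact convex set $Q\subset\mathbb R^d$ that contains a ball of radius $\varrho$. If $V$ is an affine subspace of codimension $k\ge1$, then $\mathbb P(\operatorname{dist}(z,V)\le t\varrho)\le2^dt^k$ for all $t>0$.*

*Proof* Let $\Delta\subset Q$ be a $k$-dimensional disc of radius $\varrho$ orthogonal to $V$. For any section $\Sigma$ of $Q$ parallel to $V$, we have $(\Sigma+\Delta)/2\subset Q$. Hence $\operatorname{vol}_{d-k}(\Sigma)\operatorname{vol}_k(\Delta)\le2^d\operatorname{vol}_d(Q)$. Integrate over the sections at distance at most $t\varrho$ from $V$. □

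We measure progress by

$$g_n=\|u\|^2-\|u-x_n\|^2 .$$

This sequence is nonincreasing because the sets $C_n$ decrease.

**Lemma 2.3** *Assume* (A1) *and* (A2). *Then $r_n>0$ and $\|y_n-z_n\|\le2r_n$, and every cut $E$ of index $j$ has $b_E\ge\rho r_j$. If $r_n<R$, there are multipliers $w_E\ge0$, supported on the cuts of index less than $n$ that are tight at $x_n$, such that*

$$u-x_n=\sum_Ew_E\nu_E\tag{2.2}$$

*and, for every $i$,*

$$g_n-g_i=\|x_i-x_n\|^2+2\sum_Ew_E\big(b_E-\langle\nu_E,x_i\rangle\big).\tag{2.3}$$

*Proof* By (A1),

$$b_j=\frac{\|y_j\|^2-\|z_j\|^2}{2\|y_j-z_j\|}\ge\frac{\|y_j\|-\|z_j\|}2\ge\rho r_j .$$

If $y_j\neq x_j$, taking $v=0$ in (A2) gives $b_j'\ge\rho r_j$. In either case $\|z_j\|\le\|y_j\|\le r_j$. By induction, $0$ is interior to $C_n$, so $x_n\ne0$.

If $r_n<R$, then $x_n$ is interior to $D$, and (2.2) is the optimality condition for projection onto a polyhedron. Expanding $\|(u-x_n)+(x_n-x_i)\|^2$ gives (2.3). □

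In particular,

$$\text{if a cut of index $j$ is tight at $x_n$, then }r_n\ge\rho r_j.\tag{2.4}$$

## 3 Main results

For $d\ge4$, let $V_n$ be the span of $u$, of $\nu_n'$, and of the normals of all cuts with index in $(n-h,n)$. Then $\dim V_n\le2h\le d/2$. We call step $n$ *fresh* if $\operatorname{dist}(\nu_n,V_n)\ge\delta/32$.

The key lemma says that progress made while the error is above a level $\sigma$ must be followed by proportional progress before the error falls to $\sigma/K$.

**Lemma 3.1** *Assume* (A1) *and* (A2). *Let $\sigma<R$ and $a<n\le e$ satisfy*

$$r_a,r_n\le\sigma,\qquad r_j>\sigma\quad(a<j<n),\qquad r_e\le\min\{\sigma/K,\ K^mr_a\}.$$

*Suppose that step $a$ is fresh, and that every cut of index less than $n$ that is tight at $x_n$ has index greater than $a-h$. Then*

$$2\theta(g_a-g_n)\le g_n-g_e+\sigma^2/4 .$$

*Proof* Take the multipliers at $x_n$. Let $w$ and $w'$ be those of $E_a$ and $E_a'$, and let $\omega$ be the sum of those with index in $(a,n)$.

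Use (2.3) with $i=a$. Cuts of index less than $a$ contain $x_a$, and every other cut has $b_E-\langle\nu_E,x_a\rangle\ge-r_a$. Hence

$$g_a-g_n\le2r_a(w+w'+\omega).\tag{3.1}$$

Next use (2.3) with $i=e$. All terms are nonnegative, since $x_e\in C_n$. A cut with index in $(a,n)$ has $b_E-\langle\nu_E,x_e\rangle\ge\rho\sigma-\sigma/K=\rho\sigma/2$. For $E_a'$, this difference is at least $\rho r_a$ by (A2). Hence

$$g_n-g_e\ge\rho\sigma\omega+2\rho r_aw'.\tag{3.2}$$

Finally, project (2.2) onto $V_a^\perp$. This removes $u$, $\nu_a'$ and all terms of index less than $a$. By freshness, $\delta w/32\le\sigma+\omega$. Substituting in (3.1), we obtain

$$g_a-g_n\le\frac{64}\delta\sigma^2+\frac{66}\delta\sigma\omega+2r_aw'.$$

Multiply by $2\theta=\rho\delta/128$, and use (3.2) and $\rho\le\frac12$. □

**Theorem 3.2** *Let $d\ge4$ and $\mathbb B(0,R)\subset D$, where $0<R\le\|x_1\|$. Let* (1.1) *satisfy* (A1)–(A3). *Then, with probability at least $1-2^{-d/2}$,*

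$$\|x_n\|\ge R\,\big(C\min\{n,h\}^{1/\kappa}\big)^{-\lceil n/h\rceil}\qquad\text{for all }n\le2^{d/2}.$$

*In particular, on this event, $\|x_n\|\ge RC^{-1}n^{-1/\kappa}$ for all $n\le d/4$.*

*Proof* The proof has five steps.

*Step 1. With the stated probability, all steps $n\le2^{d/2}$ are fresh.*

The space $V_n$ is determined before $z_n$ is drawn. If step $n$ is not fresh, then $\operatorname{dist}(z_n,y_n+V_n)\le\delta r_n/16$, because $\|y_n-z_n\|\le2r_n$. By Lemma 2.2, this has conditional probability at most $2^d16^{-d/2}=2^{-d}$. A union bound finishes the step.

We work on this event from now on. In Steps 2–4 we prove the following statement. If $0<\varepsilon<s\le R$, $\tau(\varepsilon)\le2^{d/2}$, $1\le\ell\le h$ and $\tau(\varepsilon)-\tau(s)\le\ell$, then

$$s/\varepsilon\le C\ell^{1/\kappa}.\tag{3.3}$$

We may assume $s/\varepsilon\ge K^2$. Put $\sigma_k=K^k\varepsilon$, and let $J\ge1$ be the largest integer with $\sigma_J\le s/K$. Set

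$$a_0=\tau(\sigma_1),\qquad e_0=\tau(\varepsilon),\qquad G_0=g_{a_0}-g_{e_0}.$$

*Step 2. We show that $G_0\ge\varepsilon s$.*

Every cut of index less than $a_0$ has $b_E\ge\rho\sigma_1=2\varepsilon$. Also $r_{a_0}\le s/K\le\|u\|/4$. With the multipliers at $x_{a_0}$, equation (2.2) gives

$$g_{a_0}\ge2\langle u-x_{a_0},x_{a_0}\rangle=2\sum_Ew_Eb_E\ge4\varepsilon\|u-x_{a_0}\|\ge3\varepsilon\|u\|.$$

Since $g_{e_0}\le2\langle u,x_{e_0}\rangle\le2\varepsilon\|u\|$, the claim follows.

*Step 3. We bound the lengths of excursions.*

For $1\le k\le J$, a *$k$-excursion* is an integer interval $[a,e]\subset[a_0,e_0]$ with $a<e$, $r_a,r_e\le\sigma_k$, and $r_j>\sigma_k$ for $a<j<e$. Its *gain* is $G=g_a-g_e$. For a positive integer $i\le m+1$, we say that it *has rank $i$* if $r_a>\sigma_kK^{-i}$. Put

$$M=\max\Big\{\frac{K^2}\theta,\frac{G_0}{\sigma_J^2}\Big\},\qquad\varphi_i=\theta^\kappa\sum_{l=1}^{m-i+1}(2K^2)^{-l\kappa}.$$

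Then $0\le\varphi_i\le\varphi_1=1$, and $\varphi_{m+1}=0$ if $m$ is finite. Moreover,

$$\varphi_i=(2K^2)^{-\kappa}(\theta^\kappa+\varphi_{i+1})\qquad(i\le m).\tag{3.4}$$

We claim that every $k$-excursion of rank $i$ satisfies

$$e-a\ge\varphi_i\Big(\frac G{M\sigma_k^2}\Big)^\kappa.\tag{3.5}$$

We use downward induction on $k$. The claim is trivial if $i=m+1$ or $G\le M\sigma_k^2$, and the latter always holds when $k=J$. So let $k<J$, $i\le m$ and $G>M\sigma_k^2$.

Split $[a,e]$ at all times $j$ with $r_j\le\sigma_{k+1}$. This gives $(k+1)$-excursions with gains $G_1,\dots,G_p$ summing to $G$. The first has rank $i+1$, and the others have rank $1$.

We apply Lemma 3.1 to each piece $[a',n]$, with $\sigma=\sigma_{k+1}$ and the same $e$. Its hypotheses hold for two reasons. First, $r_e\le\sigma_k\le K^mr_{a'}$. Second, if a cut of index $j$ is tight at $x_n$, then $r_j\le\sigma_{k+1}/\rho<s$ by (2.4), so $j\ge\tau(s)\ge e_0-h>a'-h$.

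Since $\sigma_{k+1}^2\le\theta M\sigma_k^2<\theta G$, the lemma gives $2\theta G_l\le G-G_l+\theta G/4$. Therefore

$$G_l\le(1-\theta)G\qquad(1\le l\le p).$$

Consider the concave function $\varphi_{i+1}t_1^\kappa+\sum_{l\ge2}t_l^\kappa$ on the polytope $\{\sum_l t_l=1,\ 0\le t_l\le1-\theta\}$. Each vertex has exactly two nonzero coordinates, equal to $1-\theta$ and $\theta$. As $\varphi_{i+1}\le1$ and $\theta<\frac12$, the function is at least

$$\varphi_{i+1}(1-\theta)^\kappa+\theta^\kappa\ge2^{-\kappa}(\varphi_{i+1}+\theta^\kappa).$$

Take $t_l=G_l/G$ and sum the induction hypothesis over the pieces. We get

$$e-a\ge2^{-\kappa}(\varphi_{i+1}+\theta^\kappa)\Big(\frac G{MK^2\sigma_k^2}\Big)^\kappa,$$

which is (3.5) by (3.4).

*Step 4. We prove (3.3).*

The interval $[a_0,e_0]$ splits into $1$-excursions. All have rank $1$, because $r_j>\varepsilon$ for $j<e_0$. By (3.5) and the subadditivity of $t\mapsto t^\kappa$,

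$$\ell^{1/\kappa}\ge\frac{G_0}{M\sigma_1^2}=\min\Big\{\frac{\theta G_0}{K^4\varepsilon^2},\frac{\sigma_J^2}{\sigma_1^2}\Big\}\ge\frac{\theta s}{K^4\varepsilon}.$$

The last inequality uses Step 2 and $\sigma_J/\sigma_1\ge\max\{1,s/(K^3\varepsilon)\}$.

*Step 5. We conclude.*

Let $\mu_n=\min\{R,r_1,\dots,r_n\}$, so that $\mu_1=R$. Let $1\le\ell\le h$ and $n+\ell\le2^{d/2}$. If $\mu_{n+\ell}<s<\mu_n$, then (3.3) applies with $\varepsilon=\mu_{n+\ell}$. Letting $s\uparrow\mu_n$, we obtain

$$\mu_{n+\ell}\ge\mu_n/(C\ell^{1/\kappa}),$$

which is also true when $\mu_{n+\ell}=\mu_n$. Iterating over blocks of length at most $h$ proves the theorem. □

**Corollary 3.3** *Under the hypotheses of Theorem 3.2, with probability at least $1-2^{-d/2}$,*

$$\tau(\varepsilon)\ge\min\Big\{\frac d4,\Big(\frac R{C\varepsilon}\Big)^\kappa\Big\}\qquad\text{for all }\varepsilon>0 .$$

*Proof* If $\tau(\varepsilon)\le d/4$, apply the theorem with $n=\tau(\varepsilon)$. □

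A slowdown also persists as $n\to\infty$ with $d$ fixed.

**Theorem 3.4** *Let $d\ge1$, let $0$ be interior to $D$, and let* (1.1) *satisfy* (A1)–(A3) *with $x_1\ne0$. Then, almost surely, $\inf_n\rho^{-n/d}\|x_n\|>0$.*

*Proof* For each $n$, there are at most $n^{d-1}$ tuples $j_1<\dots<j_p<n$ with $1\le p\le d-1$. For each tuple, Lemma 2.2 shows that the inequality

$$\operatorname{dist}\big(\nu_{j_p},\operatorname{span}\{u,\nu_{j_1},\dots,\nu_{j_{p-1}}\}\big)\ge\tfrac\delta2n^{-d-1}\tag{3.6}$$

fails with probability at most $2^dn^{-d-1}$. By the Borel–Cantelli lemma, almost surely (3.6) holds for all tuples once $n$ is large. For such an $n$, consider the cuts of index less than $n$. One of the following cases occurs.

(i) $r_n\ge R$.

(ii) Some $E_j'$ is tight at $x_n$. Then $r_n\ge r_j$ by (A2).

(iii) At least $d$ cuts $E_j$ are tight at $x_n$. Then $r_n\ge\rho r_j$ for some $j\le n-d$, by (2.4).

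(iv) None of these holds. By (2.2), $u-x_n$ lies in the span of at most $d-1$ of the unit vectors $\nu_j$. The distance from $u$ to this span is at least the volume of the parallelepiped generated by $u$ and these vectors. By (3.6), $r_n\ge\|u\|(\frac\delta2n^{-d-1})^{d-1}$.

In every case, $\psi_n=\rho^{-n/d}r_n$ satisfies $\psi_n\ge\min\{1,\psi_1,\dots,\psi_{n-1}\}$ for all large $n$. □

We now show that the exponent in Corollary 3.3 is asymptotically best possible. Consider the data

$$
\begin{gathered}
D=\mathbb R^d,\quad N=1,\quad t_1=I,\quad B_1=0,\quad \|x_1\|=1,\\
T_1x=\mathbb B\big(0,(1-10^{-5})\|x\|\big),\quad\gamma_n^{(0)}=10^{-5}.
\end{gathered}\tag{3.7}
$$

For every selection, (A1) and (A2) hold with $\rho=10^{-6}$ and $m=\infty$. Every point of $\mathbb B(0,(1-3\cdot10^{-5})r_n)$ is a possible value of $z_n$. We have not tried to optimize the numerical constants.

**Theorem 3.5** *Let $0<\delta\le10^{-9}$ and $0<\varepsilon<1$, and put*

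$$\kappa^+=\frac{\log(3\log(1/\delta))}{\log(1/(300\delta))}.$$

*For the data* (3.7) *there are selection rules, one for each $d$, that satisfy* (A3) *and for which*

$$\lim_{d\to\infty}\mathbb P\Big(\tau(7\varepsilon)\le1+\lceil3\log(1/\varepsilon)\rceil\,\varepsilon^{-\kappa^+}\Big)=1 .$$

*Proof* Put $\eta=300\delta$. In Steps 1–5 the random errors are replaced by orthonormal vectors. Step 6 transfers the construction to $\mathbb R^d$. The transfer uses the near orthogonality of random vectors, a standard device in oracle lower bounds; see, e.g., [11].

*Step 1. We define a sequence of cuts in $\ell^2$.*

Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis, and write $v(j)$ for coordinates. Let $\xi$ always denote the projection of $\mathbf e_0$ onto the intersection of the cuts imposed so far. The $n$th cut introduces the new coordinate $n\ge1$. Define a recursive procedure $\mathrm{Reduce}(i)$ as follows.

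1. Set the *threshold* $\sigma=\xi(i)/2$. Impose the cut $v(i)-\eta v(n)\le\sigma$, where $n$ is new, and put $j=n$.
2. While $\xi(j)>4\sigma$, do the following.
   - (a) Call $\mathrm{Reduce}(j)$ repeatedly until $\xi(j)\le4\sigma$.
   - (b) Impose the cut $v(i)+v(j)-\eta v(n)\le\sigma$, where $n$ is new, and put $j=n$.

The variables $\sigma$ and $j$ are local to a call. The successive values $j_1,j_2,\dots$ of $j$ form its *chain*. The main program calls $\mathrm{Reduce}(0)$ as long as $\xi(0)>\varepsilon$. A nested call has threshold greater than $2\sigma$, so all thresholds exceed $\varepsilon/2$.

Give coordinate $0$ *depth* $0$, and give $j_l$ the depth of $i$ plus $l$.

*Step 2. We describe $\xi$.*

For $t\ge0$, put $\Gamma_0(t)=t$. According to the type of the $n$th cut, put

$$\Gamma_n=\eta^{-1}(\Gamma_i-\sigma)^+\qquad\text{or}\qquad\Gamma_n=\eta^{-1}(\Gamma_i+\Gamma_j-\sigma)^+ .$$

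These functions are nonnegative, nondecreasing, convex and piecewise linear. Induction along chains and nested calls gives the first of four properties.

**(P1)** In a call $\mathrm{Reduce}(i)$ with threshold $\sigma$, the chain functions are positive wherever $\Gamma_i>\sigma$. All functions created during the call, including in nested calls, vanish wherever $\Gamma_i\le\sigma$.

The point $\Gamma(t)=\sum_n\Gamma_n(t)\mathbf e_n$ satisfies all cuts. Conversely, let $v$ satisfy all cuts and put $t=v(0)^+$. We claim that $v(n)^+\ge\Gamma_n(t)$ for every $n$. If $\Gamma_n(t)>0$, then by (P1) the functions occurring in its definition are positive at $t$. By induction, the corresponding coordinates of $v$ dominate them, and the $n$th cut gives the claim.

Consequently $\xi=\Gamma(t^*)$, where $t^*>0$ minimizes the strictly convex function

$$\Phi(t)=(1-t)^2+\sum_{n\ge1}\Gamma_n(t)^2 .$$

**(P2)** Once created, a coordinate $\xi(n)$ never increases. Indeed, each cut adds a nondecreasing term to $\Phi$, so $t^*$ cannot increase.

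**(P3)** Throughout a call $\mathrm{Reduce}(i)$, we have $\xi(i)\ge\sigma$. Indeed, on the interval $\{\Gamma_i\le\sigma\}$ the function $\Phi$ is strictly decreasing when the call starts, and by (P1) it does not change there.

**(P4)** If $n\ge1$ has depth $k$, then $\xi(n)\le\eta^k$. Indeed, by (P1) and induction, the left derivative of $\Gamma_n$ is at least $\eta^{-k}$ wherever $\Gamma_n>0$. The left derivative of $\Phi$ at $t^*$ is nonpositive, so $\eta^{-k}\xi(n)\le1-t^*\le1$.

*Step 3. We describe the effect of a completed call.*

By (P3) and the cuts in 2(b), throughout a call we have

$$\xi(j_l)\le\eta\,\xi(j_{l+1}).\tag{3.8}$$

At return, the last chain coordinate is at most $4\sigma$, and no call was made on it. The other chain coordinates are at most $4\eta\sigma$. By (P1), all coordinates created in nested calls are then zero. Hence the coordinates created during the call have total norm at most $4\sigma/(1-\eta)\le5\sigma$. The first cut gives

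$$\sigma\le\xi(i)\le(1+4\eta)\sigma\le1.4\,\sigma .$$

Thus a call multiplies $\xi(i)$ by at most $0.7$. After one more call on $i$, we have $\xi(i)\le0.98\,\sigma$, so everything created by the earlier call is zero. This proves:

**(P5)** Immediately after consecutive completed calls on $i$, the coordinates created in them have total norm at most $5\xi(i)$.

*Step 4. We count the cuts.*

Let $\Lambda=\lfloor\log(1/\varepsilon)/\log(1/\eta)\rfloor$. By (P4), the loop in line 2 is entered only when $j$ has depth at most $\Lambda$. A new chain coordinate is at most $5\sigma/\eta$. By Step 3, line 2(a) therefore makes at most $\ell=\lceil3\log(2/\eta)\rceil$ calls.

By downward induction on depth, every call terminates, and a call on a coordinate of depth $k$ makes at most

$$1+\sum_{l=k+1}^{\Lambda}\big(\ell(\ell+2)^{\Lambda-l}+1\big)\le(\ell+2)^{\Lambda-k}$$

cuts. Since $\ell+2\le3\log(1/\delta)$, the total number $n_0$ of cuts satisfies

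$$n_0\le\lceil3\log(1/\varepsilon)\rceil(\ell+2)^\Lambda\le\lceil3\log(1/\varepsilon)\rceil\,\varepsilon^{-\kappa^+}.$$

At the end, $\|\xi\|\le6\varepsilon$ by (P5).

*Step 5. We show that $\|\xi\|\le100\sigma$ just before every cut with threshold $\sigma$.*

We prove by induction that $\|\xi\|\le24\,\xi(i)$ whenever $\mathrm{Reduce}(i)$ starts. For the main program this follows from (P5).

Now consider a call with this property, at a moment when it is about to start a nested call or to execute 2(b). Let $j=j_l$. The coordinates fall into five groups.

- Those that existed before the call have norm at most $48\sigma$, by (P2).
- The chain coordinates have norm at most $2\xi(j)$, by (3.8).
- Those created in calls on $j_l$ have norm at most $5\xi(j)$, by (P5).
- Those created in calls on $j_{l-1}$ have norm at most $20\sigma$, by (P5) and (P2).
- Those created in calls on earlier chain coordinates vanish by (P1), since these chain coordinates are at most $4\eta\sigma$.

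Hence $\|\xi\|\le68\sigma+7\xi(j)$. At the start of a nested call, $\sigma<\xi(j)/4$, so $\|\xi\|\le24\,\xi(j)$. This completes the induction. It follows that $\|\xi\|\le48\sigma$ before the cut in line 1, and $\|\xi\|\le96\sigma$ before a cut in 2(b).

*Step 6. We realize the cuts by selections.*

Write the $n$th cut as $\langle f-\eta\mathbf e_n,v\rangle\le\sigma$, where $f=\mathbf e_i$ or $f=\mathbf e_i+\mathbf e_j$. Let $\xi_n$ be the value of $\xi$ just before it. By (P2) and (P3),

$$\sigma\le\langle f,\xi_n\rangle-\sigma\le5\sigma.$$

Here we used that $2\sigma<\xi(j)\le4\sigma$ before a cut in 2(b). The cut is the set of points at least as close to the reflection $\bar z_n$ as to $\xi_n$, where

$$\bar z_n=\xi_n-\lambda_n(f-\eta\mathbf e_n),\qquad\lambda_n=\frac{2(\langle f,\xi_n\rangle-\sigma)}{\|f\|^2+\eta^2}\in\Big[\frac{2\sigma}3,10\sigma\Big].$$

A direct computation gives $\|\bar z_n\|^2=\|\xi_n\|^2-2\lambda_n\sigma$. Write $\bar z_n=c_n+\varrho_n\mathbf e_n$, with $\varrho_n=\lambda_n\eta$ and $c_n\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{n-1}\}$. Since $\sigma\le\|\xi_n\|\le100\sigma$ and $\eta\le3\cdot10^{-7}$, we obtain

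$$\varrho_n\ge2\delta\|\xi_n\|,\qquad\|c_n\|+\varrho_n\le(1-5\cdot10^{-5})\|\xi_n\|.\tag{3.9}$$

In $\mathbb R^d$, let $\zeta_0=x_1$, and let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the unit ball. Define $U$ linearly on finite combinations by $U\mathbf e_j=\zeta_j$. At step $n\le n_0$, test whether

$$\varrho_n\ge\delta r_n\qquad\text{and}\qquad\|Uc_n\|+\varrho_n\le(1-3\cdot10^{-5})r_n .$$

If so, select $z_n=Uc_n+\varrho_n\zeta_n$. Otherwise, and for $n>n_0$, select $z_n=\delta r_n\zeta_n$. This rule is admissible for (3.7) and satisfies (A3).

The number $n_0$ does not depend on $d$. As $d\to\infty$, the Gram matrix of $\zeta_0,\dots,\zeta_{n_0}$ tends to the identity in probability. The points $x_1,\dots,x_{n_0+1}$ lie in the span of these vectors. Gram–Schmidt orthogonalization identifies this span isometrically with $\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{n_0}\}$, in such a way that $\zeta_j\to\mathbf e_j$ in probability.

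The projection onto an intersection of finitely many half-spaces depends continuously on their data when $0$ is interior to each of them. By (3.9), both tests hold strictly in the limit. Induction on $n$ now gives $x_n\to\xi_n$ in probability for $n\le n_0+1$, where $\xi_{n_0+1}$ is the final value of $\xi$. Since $\|\xi_{n_0+1}\|\le6\varepsilon$, the theorem follows. □

**Corollary 3.6** *For the data* (3.7), *let $n^*(\varepsilon,\delta)$ be the least $n$ such that, in every sufficiently large dimension, some rule satisfying* (A3) *has $\mathbb P(\tau(\varepsilon)\le n)\ge\frac12$. Then both*

$$\liminf_{\varepsilon\to0}\frac{\log n^*(\varepsilon,\delta)}{\log(1/\varepsilon)}\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{\log n^*(\varepsilon,\delta)}{\log(1/\varepsilon)}$$

*are equal to $(1+o(1))\dfrac{\log\log(1/\delta)}{\log(1/\delta)}$ as $\delta\to0$.*

*Proof* By Corollary 3.3 and Theorem 3.5, both numbers lie in $[\kappa,\kappa^+]$. Apply Lemma 2.1 with $m=\infty$. □

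**Remark 3.7** The sharpness refers to the best rule satisfying (A3). A particular rule, such as the uniform choice from $T_1y_n$, may be slower, and we do not determine its exact exponent. We also do not claim that Theorem 3.4 is sharp.

## 4 Applications to nearly scalar mappings

In the experiments of [4], both $x_n\mapsto y_n$ and $y_n\mapsto z_n$ are close to positive multiples of the identity. Sufficient closeness of this kind implies (A1) and (A2).

**Theorem 4.1** *Fix $c\in(0,\frac12)$, and let $\delta$ be sufficiently small in terms of $c$. Suppose that $0$ is interior to $D$, that $x_1\ne0$, and that* (A3) *holds. Suppose also that for each $n$ there are $a_n,a_n'\in[c,1-c]$ with*

$$\|y_n-a_nx_n\|\le\sqrt\delta\,r_n,\qquad\|z_n-a_na_n'x_n\|\le\sqrt\delta\,r_n .$$

*Then Theorem 3.2 (for $d\ge4$) and Theorem 3.4 apply with $\rho=c^2/6$ and*

$$\kappa\ge(1-o(1))\frac{\log\log(1/\delta)}{\log(1/\delta)}\qquad(\delta\to0).$$

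*Proof* All implied constants depend only on $c$. We have $\|y_n\|-\|z_n\|\ge(c^2-2\sqrt\delta)r_n$, which gives (A1).

The vectors $x_n-y_n$ and $y_n-z_n$ lie within $2\sqrt\delta\,r_n$ of multiples of $x_n$ with coefficients at least $c^2$. Hence $\nu_n'$ and $\nu_n$ both equal $x_n/r_n+O(\sqrt\delta)$. Since $b_n'=\frac12\langle\nu_n',x_n+y_n\rangle$ and $b_n=\frac12\langle\nu_n,y_n+z_n\rangle$,

$$b_n'-b_n=\Big(\frac{1-a_na_n'}2+O(\sqrt\delta)\Big)r_n\ge2\rho r_n .$$

If $v\in E_n$ and $\|v\|\le\delta^{-1/3}r_n$, it follows that

$$\langle\nu_n',v\rangle\le b_n+O(\delta^{1/6})r_n\le b_n'-\rho r_n.$$

Thus (A2) holds with $m=\lfloor\log(1/\delta)/(3\log K)\rfloor$, and Lemma 2.1 applies. □

## 5 Examples

Both examples use $D=\mathbb R^d$ and $N=1$. As in [4, Corollary 3.4], we take $W=I-\lambda(I-t)$ and $S=I-\eta B$, where $\lambda$ and $\eta$ now denote step sizes. Let $0<\delta\le\frac1{18}$, and put

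$$Tx=\mathbb B(x/3,\,3\delta\|x\|),\qquad\gamma_n^{(0)}=\gamma_n^{(1)}=\tfrac12 .$$

This $T$ is a contraction with $T0=\{0\}$. For $d=1$, $\delta=\frac1{18}$ and $x\ge0$, it is the mapping $[x/6,x/2]$ of [4, Example 5.1].

**Example 5.1** From that example, take $tx=-\frac57x$, $Bx=\frac x{15}$, $\lambda=\eta=\frac12$, and

$$\alpha_n^{(1)}=\frac1{10n},\qquad\alpha_n^{(2)}=\frac{10n-1}{30n},\qquad\alpha_n^{(3)}=\frac{10n-1}{15n}.$$

Let $x_1\ne0$.

(i) If $q_n$ is the center of $Ty_n$, then $\|x_n\|\le0.61^{n-1}\|x_1\|$ in every dimension.

(ii) If $q_n$ is uniform on $Ty_n$, $\delta$ is sufficiently small and $d\ge4$, then with probability at least $1-2^{-d/2}$ we have $\|x_n\|\ge C^{-1}n^{-1/\kappa}\|x_1\|$ for all $n\le d/4$.

*Solution.* We have $Wx=x/7$ and $Sx=29x/30$, so $y_n=a_nx_n$ with $0.69\le a_n\le0.73$. In (i), every cut has normal $x_1/\|x_1\|$, and $x_{n+1}=(y_n+z_n)/2=\frac56a_nx_n$. In (ii), $z_n$ is uniform on $\mathbb B(\frac23y_n,\frac32\delta\|y_n\|)$, whose radius lies between $\delta r_n$ and $\sqrt\delta\,r_n$. Theorem 4.1 applies with $c=\frac14$ and $R=\|x_1\|$.

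The slowdown in (ii) comes from the projection step. On the same data, the plain iteration $x_{n+1}=z_n$ contracts by a factor of at most $0.73$ for every selection.

**Example 5.2** Condition (A2) cannot be dropped from Theorems 3.2 and 3.4.

*Solution.* Take $t=B=I$, $\eta=\frac{15}8$, $\alpha_n^{(1)}=\frac1{10n}$, $\alpha_n^{(2)}=\frac15-\frac1{10n}$ and $\alpha_n^{(3)}=\frac45$. Then $y_n=-x_n/2$. With uniform selections, (A1) holds with $\rho=\frac1{16}$, and (A3) holds with $3\delta/4$ in place of $\delta$. However, $\langle\nu_n,x_n\rangle<0$, so $E_n$ contains the whole ray from $0$ through $x_n$. By induction, the iterates are determined by the cuts $E_n'$ alone, and $x_{n+1}=x_n/4$ in every dimension.

The run in Table 2 of [4] is deterministic, and its solution is a corner of $D$. It motivated Question A, but it is not covered by our theorems.
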